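# When Must Parents be Married? Factorised Probability Tables and the Minimal Markov Field of a Causal Network

Claude

*Autonomous unpublished manuscript*

### SUMMARY

Local computation in a causal network begins by joining all parents of a common child. Some of these 'marriages' could be omitted if the child's table were itself a product of smaller potentials, and we ask which tables are of this kind. If the child has $r$ states and each potential involves at most $d$ parents, we show that the table is a decision tree whose depth is bounded in terms of $r$ and $d$ alone. Logical zeros are allowed, but the bound is not explicit. For positive tables that factorise on a triangulated graph, a sharp inequality relates the number of parents to the largest clique state space. For networks with positive tables and no superfluous link, we determine which graphs can be the minimal Markov field when state spaces are unrestricted. Even with bounded state spaces and families, this field can be a tree while the moral graph needs cliques containing a fixed fraction of the nodes.

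*Keywords*: CAUSAL NETWORK; CONTEXT-SPECIFIC INDEPENDENCE; DECISION TREES; LOG-LINEAR MODELS; MARKOV RANDOM FIELD; MIXTURES; MORAL GRAPH; TRIANGULATED GRAPHS

## 1. INTRODUCTION

Lauritzen and Spiegelhalter (1988) compute with a causal network by treating each conditional probability table as a single potential. Every family therefore becomes complete in the 'moral graph', and the cost is governed by the cliques of a triangulation of that graph. Henrion observed in the discussion that a finding with 150 possible causes then defeats the method.

Kelly, proposing the vote of thanks, pointed out that a marriage is unnecessary if the table factorises, and that a statistician might be willing to assume such a factorisation. The authors replied that two parents which are independent both marginally and given their child cannot both influence it. They concluded that, in a network without superfluous links, the moral graph will usually be the smallest graph on which the distribution is Markov.

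Their argument is valid for the binary child of their example, and the conclusion is correct in the sense that the exceptions form a null set (Meek, 1995). Tables are not drawn at random, however, and Kelly's proposal was precisely to choose them from the exceptional set. The question of what that set contains does not appear to have been pursued.

The difficulty lies in normalisation. Potentials for a joint distribution can be chosen freely because one constant absorbs their total. In a table the total must be one for each of exponentially many parent configurations. We shall see that small potentials can achieve this only by arranging that the states of a few parents make all the others irrelevant.

Our results concern exact factorisation, without auxiliary nodes. Sections 2 and 3 describe them informally, and Section 4 fixes notation. Single tables are treated in Sections 5 and 6, and whole networks in Sections 7 and 8. Section 9 gives further consequences and open questions.

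## 2. ISSUES IN THE OMISSION OF MARRIAGES

Call a parent *effective* if the table depends on it, and a network *irredundant* if all parents are effective. We consider four issues.

1. *Form of a factorised table*: for a child with a given number of states, potentials of bounded size exist if and only if the table is a decision tree of bounded depth. The number of parents and their state spaces play no part (Theorem 2).

2. *Size of the cliques*: if a positive table with $r$ states factorises on a triangulated graph of effective parents, with largest clique state space $\Theta$, then $\sum_v(|\Omega_v|-1)\le (r-1)(\Theta-1)$. Here $\Omega_v$ is the state space of parent $v$. The bound is attained (Theorem 3).

3. *Cancellation between tables*: in a positive irredundant network with enough states, each pair of nodes with a common child may be joined or not in the minimal graph, independently of all other pairs. No other pair offers any choice (Theorem 4).

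4. *Computational saving*: using the minimal graph can reduce the cost from exponential to linear, even with bounded families and state spaces (Theorem 5).

The closest earlier work concerns potentials involving one parent each. The implication used in the authors' reply is classical, as is its failure for a child with more than two states; see Birch (1963). Linear relations among products of one-variable functions are the subject of Kruskal (1977) and of Lovitz and Petrov (2023), whose splitting theorem limits such a table to $r-1$ effective parents. Allman *et al.* (2009) apply Kruskal's theorem to models that split into conditionally independent blocks. Our Theorem 1 needs no such blocks and covers, for example, arbitrary pairwise interactions on a complete graph.

A second line of work concerns Boolean functions. Nisan and Szegedy (1994) showed that a two-valued polynomial of bounded degree in binary variables is a decision tree of bounded depth, and Chiarelli *et al.* (2020) found the correct order for its number of variables. This covers positive tables in which only two distributions for the child occur. Those arguments rely on the gap between the two values, whereas our entries are arbitrary real numbers.

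Decision trees were used to express 'context-specific independence' by Boutilier *et al.* (1996). Savicky and Vomlel (2007) avoid marriages by adding a hidden node, and Andreas *et al.* (2015) study log-linear models that are approximately normalised. Recent work on recovering moral graphs excludes the cancellations studied here by assuming faithfulness (Troyano Olivas *et al.*, 2026).

## 3. SIMPLE EXAMPLES

In the chest clinic example of Lauritzen and Spiegelhalter, dyspnoea has parents $\varepsilon$ (tuberculosis or cancer) and $\beta$ (bronchitis). Suppose that dyspnoea is graded. It is severe with a probability depending only on $\varepsilon$ and, failing that, mild with a probability depending only on $\beta$. Table 1 gives an instance.

TABLE 1

*A table with two effective parents who need not be married*

| Dyspnoea | $e,b$ | $e,\bar b$ | $\bar e,b$ | $\bar e,\bar b$ |
|---|---|---|---|---|
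| severe | .60 | .60 | .10 | .10 |
| mild | .20 | .04 | .45 | .09 |
| none | .20 | .36 | .45 | .81 |

Each row is a function of $\varepsilon$ times a function of $\beta$. If the first two rows are merged, the marriage becomes necessary again.

A second device is selection. Take a complete decision tree of depth $w$, with a different $q$-state parent at each branch point and a different probability in $(0,1)$ at each leaf. The resulting function $f$ is a product over leaves of potentials involving $w$ parents, and so is $1-f$. Two parents need be married only if one lies above the other in the tree.

The devices combine. Given such functions $f_1,\dots,f_{r-1}$ on disjoint sets of parents, let state $j$ of the child have probability

$$k_j=f_j\prod_{i<j}(1-f_i)\quad(j<r),\qquad k_r=\prod_{i<r}(1-f_i). \tag{3.1}$$

All $(r-1)(q^w-1)/(q-1)$ parents are effective, and the marriages just described form a triangulated graph with cliques of $w$ nodes. Theorem 3 will show that no positive table does better.

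Less obvious factorisations exist. For four parents with states $\pm1$, put

$$k_1=1-k_2=\tfrac12+\tfrac18(x_1x_2+x_2x_3+x_3x_4-x_4x_1). \tag{3.2}$$

The bracket takes only the values $\pm2$, so $\log k_1$ and $\log k_2$ are affine functions of it. The necessary marriages therefore form a chordless cycle.

## 4. GRAPHS AND NOTATION

Each node $v$ of a finite set $V$ has a finite state space $\Omega_v$, and $\Omega_A$ is the set of configurations $x_A$ on $A\subseteq V$. A *slice* is obtained from $\Omega_V$ by fixing the states of some nodes.

We use *complete set*, *clique* and *triangulated* as in Lauritzen and Spiegelhalter (1988). The nodes outside $B$ with a neighbour in $B$ form its boundary $\mathrm{bd}(B)$. A triangulated graph has a *perfect numbering*, in which the earlier neighbours of each node form a complete set. The *width* of a graph is the least possible size of the largest clique in a triangulation, that is, the treewidth plus one. Width does not increase under deletion or contraction, and a graph of width $w$ can be coloured with $w$ colours.

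A function has *order* at most $d$ if it is a product of non-negative potentials, each involving at most $d$ nodes. It *factorises* on a graph if it is a product of such potentials on complete sets. 'Positive' always means strictly positive.

For a positive function $f$ and a reference configuration $x$, Möbius inversion gives $\log f(y)=\sum_A\theta_A(y_A)$; see Lauritzen (1996). For non-empty $A$, the term $\theta_A$ is an alternating sum of values of $\log f$ at configurations agreeing with $x$ outside $A$. It vanishes unless $A$ lies within the domain of some potential. In particular,

$$\textit{a non-constant positive function of order at most } d \textit{ can be changed by altering } x \textit{ at no more than } d \textit{ nodes.} \tag{4.1}$$

The *minimal graph* of a positive distribution $p$ joins $u$ and $v$ when some mixed second difference of $\log p$ in these two coordinates is non-zero. It is the smallest graph on which $p$ factorises.

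In Sections 5 and 6, $V$ is the set of parents of one child. Its *table* consists of non-negative *rows* $k_1,\dots,k_r$ on $\Omega_V$ with $\sum_jk_j=1$. The table is a *decision tree of depth* $t$ if the vector $(k_1(x),\dots,k_r(x))$ can always be determined by asking for the states of at most $t$ parents, each question depending on the previous answers.

## 5. FROM POTENTIALS TO DECISION TREES

Normalisation is a linear relation between the rows and the constant function. We first show that all linear relations between positive functions of low order are locally trivial.

### 5.1. *Linear Independence*

**Theorem 1.** *For all $r$ and $d$ there is a number $s=s(r,d)$ with the following property, whatever the nodes and state spaces. Let $x$ be a configuration, and consider at most $r$ positive functions of order at most $d$. If no two of them become proportional when $s$ or fewer nodes are fixed at their states in $x$, then the functions are linearly independent.*

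The proof occupies Sections 5.2 and 5.3. It is modelled on the lemma of Borel (1897) on sums of exponentials, and on the familiar shortest-relation proof that characters are independent. Differences indexed by finite sets take the place of derivatives, as in Bergelson and Leibman (1999).

### 5.2. *Passage to Infinitely Many Nodes*

Suppose that, for fixed $r\ge2$ and $d$, there are counterexamples $f_1,\dots,f_r$ for arbitrarily large $s$. List the pairs of distinct indices as $(j_1,l_1),(j_2,l_2),\dots$, with each pair occurring infinitely often.

Given $m$, take a counterexample with $s\ge dm$. We choose alterations of $x$ on $m$ disjoint sets of at most $d$ nodes, such that the $i$th changes $f_{j_i}/f_{l_i}$. This is possible by (4.1), since that ratio remains non-constant when the nodes already used are fixed.

For $T\subseteq\{1,\dots,m\}$, let $f_j(T)$ be the value after the alterations indexed by $T$ have been made. Each potential is affected by at most $d$ alterations, so Möbius inversion gives

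$$f_j(T)=\prod_{S\subseteq T,\ |S|\le d}a_{jS},\qquad a_{jS}>0. \tag{5.1}$$

Moreover there are coefficients $c_j$, not all zero, such that

$$\sum_jc_jf_j(T)=0,\qquad f_{j_i}(\{i\})f_{l_i}(\varnothing)\ne f_{l_i}(\{i\})f_{j_i}(\varnothing). \tag{5.2}$$

Now let $i$ range over all positive integers and $T$ over all finite sets of them. Then (5.1) and (5.2) form an infinite system of polynomial conditions on the unknowns $a_{jS}$ and $c_j$, and every finite subsystem has a real solution. By the compactness theorem of first-order logic, the whole system has a solution in some ordered field $\mathbb F$. We show that this is impossible.

### 5.3. *Independence of Germs*

Say that a statement holds for *almost all* $T$ if it holds for all finite $T$ disjoint from some fixed finite set. This always includes $T=\varnothing$. Identify two $\mathbb F$-valued functions if they agree for almost all $T$, and call the classes *germs*. The germs form a commutative $\mathbb F$-algebra, in which the germs of positive functions are units.

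For a finite set $U$, the *shift* $f^U$ is the germ of $T\mapsto f(T\cup U)$. Two representatives of a germ have the same shift for almost all $U$. Any finite collection of algebraic identities between germs is therefore preserved by almost all shifts.

Put $M_{-1}=\{1\}$, and for $\ell\ge0$ let

$$M_\ell=\{\text{positive germs } f:\ f^U/f\in M_{\ell-1}\text{ for almost all }U\}.$$

These form an increasing sequence of multiplicative groups, with the following properties.

(a) $M_0$ consists of the positive constants. Indeed, evaluating $f^U=f$ at $\varnothing$ gives $f(U)=f(\varnothing)$.

(b) A function of the form (5.1) belongs to $M_d$. This follows by induction, since for $T$ disjoint from $U$ the ratio $f(T\cup U)/f(T)$ has the same form with $d-1$ in place of $d$.

(c) If $f$ is positive and $f^m\in M_\ell$ for some integer $m\ge1$, then $f\in M_\ell$. For $\ell=-1$ this holds because $\mathbb F$ is ordered, and the general case follows by induction.

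By (c), each group $M_i/M_{i-1}$ is torsion-free and so admits a total order compatible with multiplication. Fix such orders. Write $g\succ h$ if, for some $i\ge1$, the ratio $g/h$ lies in $M_i$ and its class modulo $M_{i-1}$ exceeds the identity. This orders each $M_\ell/M_0$ totally and compatibly with multiplication. Almost all shifts preserve the class of $g/h$ modulo $M_{i-1}$, so

(d) if $g\succ h$, then $g^U\succ h^U$ for almost all $U$.

We claim that *elements of $M_\ell$ which are distinct modulo $M_0$ are linearly independent over $\mathbb F$.* This is trivial for $\ell=0$. Assume it for $\ell-1$, and let $\mathcal A$ be the algebra spanned by $M_{\ell-1}$.

Each non-zero $A\in\mathcal A$ has a unique expression $\pm g_1\pm\dots\pm g_n$ with $g_i\in M_{\ell-1}$ and $g_1\succ\dots\succ g_n$. Put $\lambda(A)=g_1$. The product of two leading terms cannot be cancelled, so $\mathcal A$ has no zero divisors and $\lambda(AB)=\lambda(A)\lambda(B)$. By (d), for almost all $U$ the shift $A^U$ is a non-zero element of $\mathcal A$ with

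$$\lambda(A^U)=\lambda(A)^U\equiv\lambda(A)\pmod{M_{\ell-2}}. \tag{5.3}$$

Suppose that the claim fails for $\ell$. Collecting terms modulo $M_{\ell-1}$ gives a relation

$$A_1F_1+\dots+A_mF_m=0,$$

where the $A_j\in\mathcal A$ are non-zero and the $F_j\in M_\ell$ are distinct modulo $M_{\ell-1}$. Choose such a relation with $m$ least. Since $F_1$ is a unit, $m\ge2$.

For almost all $U$, shifting gives $\sum_jA_j^Uh_jF_j=0$, where $h_j=F_j^U/F_j\in M_{\ell-1}$. Eliminating $F_1$ between the two relations produces a shorter one, all of whose coefficients must vanish. In particular,

$$A_1A_2^Uh_2=A_2A_1^Uh_1.$$

Applying $\lambda$ and using (5.3), we find that $h_2/h_1\in M_{\ell-2}$ for almost all $U$. By definition this means that $F_2/F_1\in M_{\ell-1}$, a contradiction. The claim follows.

The functions (5.1) lie in $M_d$ by (b). The inequalities in (5.2) make them distinct modulo $M_0$, because each pair was listed infinitely often. The equations in (5.2) make them linearly dependent. This contradicts the claim and proves Theorem 1.

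### 5.4. *Trivial Relations*

Suppose that $\sum_{j=1}^mc_jf_j=0$, with the $f_j$ positive and of order at most $d$. Then *every configuration $x$ lies in a slice, fixing at most $(m-1)s(m,d)$ nodes, on which the terms fall into classes of proportional functions, each class summing to zero.*

To see this, merge proportional terms and set aside the classes that sum to zero. If any terms remain they are linearly dependent, so by Theorem 1 two of them become proportional when at most $s(m,d)$ further nodes are fixed as in $x$. Each repetition reduces the number of terms, so at most $m-1$ are needed.

### 5.5. *Building the Tree*

**Theorem 2.** *A table with $r$ rows, each of order at most $d$, is a decision tree of depth at most*

$$t(r,d)=rd\,\{(r-1)d+r\,s(r+1,d)\}.$$

*Zero entries are allowed. Conversely, every row of a decision tree of depth $t$ has order at most $t$.*

The converse follows by taking one potential for each leaf, equal to the entry at that leaf when it is reached and to 1 otherwise.

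For the direct statement we first find a slice on which the table is constant. If a row vanishes at some but not all points of the current slice, fix the nodes of a vanishing potential so as to make that row identically zero. This can happen at most $r-1$ times, after which the surviving rows are positive.

Now apply Section 5.4 to the surviving rows, in the relation $\sum_jk_j-1=0$. Every class must contain the one negative term, so all these rows become constant. The table is thus constant on a slice $x_J=x_J^*$ with $|J|\le(r-1)d+r\,s(r+1,d)$.

We next use the degree reduction that is standard for Boolean functions (Buhrman and de Wolf, 2002). Suppose that the original table is not constant. Its non-constant rows have a positive constant sum, so one of them, say $k_j$, equals some $c>0$ on the slice. Let $d_j\ge1$ be its least order. In a representation of that order, let $B$ be the product of the potentials that meet $J$. The other potentials do not involve $J$, so for every $y_J$

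$$k_j(y_J,\cdot)=c\,B(y_J,\cdot)/B(x_J^*,\cdot). \tag{5.4}$$

The potentials in the denominator are positive, and each potential on the right involves at most $d_j-1$ free nodes.

Asking for the states on $J$ therefore reduces the sum of the orders of the rows, whatever the answers. Repeating the procedure, we reach a constant table after at most $rd$ rounds. This proves Theorem 2.

In particular, if each parent has at most $q\ge2$ states, fewer than $q^{t(r,d)}$ parents can be effective.

## 6. THE SIZE OF THE CLIQUES

When the marriages are to be filled in to a triangulated graph, an exact answer is available.

**Theorem 3.** *Suppose that the $r$ rows of a positive table factorise on a triangulated graph on the parents, all of which are effective. Let $\Theta$ be the largest state space of a clique of this graph. Then*

$$\sum_{v\in V}(|\Omega_v|-1)\le(r-1)(\Theta-1). \tag{6.1}$$

*The tables (3.1) give equality for all $r,q\ge2$ and $w\ge1$.*

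Equality follows on substituting $\Theta=q^w$. Example (3.2) shows that the graph must be triangulated, since there the two sides would be 4 and 3.

### 6.1. *Orthogonality*

*At any configuration $x$, there are at most $r-1$ disjoint and mutually non-adjacent sets of parents such that on each of them some alteration of $x$ changes the table.*

Let the $i$th alteration multiply row $j$ by $1+\xi_i(j)$. No potential meets two of the sets, so making alterations $i$ and $l$ together multiplies it by $\{1+\xi_i(j)\}\{1+\xi_l(j)\}$. Normalisation gives

$$\sum_jk_j(x)\xi_i(j)=0,\qquad\sum_jk_j(x)\xi_i(j)\xi_l(j)=0\quad(i\ne l).$$

The $\xi_i$ are thus non-zero orthogonal vectors in a space of dimension $r-1$.

### 6.2. *From a Table to an Exact Cover*

Call $v$ *active* at $x$ if altering $x_v$ alone can change the table. By positivity and factorisation, this depends only on the states on $\mathrm{bd}(v)$.

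For $B\subseteq V$, let $\rho_B(x)$ be the largest number of mutually non-adjacent nodes of $B$ that can be made active together by altering $x$ within $B$. The function $\rho_B$ depends only on the states on $\mathrm{bd}(B)$, increases with $B$, and is additive over the connected components of $B$. By Section 6.1, the constant $R=\rho_V$ is at most $r-1$.

Take a perfect numbering $1,\dots,n$. Let $C_i$ consist of $i$ and its earlier neighbours, and let $T_i$ be the component containing $i$ of the subgraph on $\{i,\dots,n\}$. Then

$$\mathrm{bd}(T_i)=C_i\setminus\{i\}. \tag{6.2}$$

Indeed, a boundary node precedes $i$ and is joined to it by a path through $T_i$. A shortest such path has no interior node, since the two neighbours on the path of its highest interior node would be adjacent.

It follows that $m_i=\rho_{T_i}-\rho_{T_i\setminus\{i\}}$ is a non-negative integer function of $x_{C_i}$. If a set $B$ contains $T_i$ for each of its members $i$, then removing its members in increasing order gives

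$$\rho_B=\sum_{i\in B}m_i. \tag{6.3}$$

For each $i$ and each $z\in\Omega_{C_i}$, take $m_i(z)$ copies of the slice $x_{C_i}=z$. By (6.3) with $B=V$, these slices cover every configuration exactly $R$ times. Each contains at least a fraction $1/\Theta$ of all configurations, so their number $N$ satisfies

$$N\le R\Theta. \tag{6.4}$$

Moreover, *every parent $v$ is fixed by one of the slices*. Otherwise $m_i\equiv0$ for $i=v$ and for all later neighbours $i$ of $v$. Let $B$ be the set of later nodes not adjacent to $v$. By (6.2), $B$ contains $T_i$ for each $i\in B$, so (6.3) gives $\rho_{\{v,\dots,n\}}=\rho_B$. But $v$ is active at some $x$, and remains so whatever is done on $B$. At this $x$ we have $\rho_{\{v,\dots,n\}}\ge\rho_B+1$, a contradiction.

### 6.3. *Counting the Slices*

We show that

$$N\ge R+\sum_v(|\Omega_v|-1), \tag{6.5}$$

which together with (6.4) and $R\le r-1$ proves (6.1). The argument adapts the matching proof of Tarsi's lemma (Aharoni and Linial, 1986; Kullmann, 2011) to multiple covers.

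Give each node $v$ a set of $|\Omega_v|-1$ slots, and join each slot to all slices that fix $v$. Take a maximum matching of slots to slices. Each node has a state which avoids all the slices matched to its slots.

Suppose that some slot is unmatched. Let $W$ be the set of nodes having a slot reachable from it by an alternating path, including the path of length zero. Since there is no augmenting path, every slice that fixes a node of $W$ is matched to a slot of a node of $W$.

The number of these slices containing $x$ is $R$ minus the number of other slices containing $x$, so it does not depend on $x_W$. A suitable choice of $x_W$ makes it zero, and it is therefore identically zero. This is impossible, because every node is fixed by some slice.

All slots are consequently matched. A configuration avoiding all the matched slices lies in $R$ others, which gives (6.5).

### 6.4. *An Explicit Depth*

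*A positive table factorising on a triangulated graph with cliques of at most $w$ nodes is a decision tree of depth at most $(r-1)w^3$.*

At any $x$, take a maximal family of disjoint complete sets on each of which some alteration changes the table. Contracting these sets leaves a $w$-colourable graph, so by Section 6.1 there are at most $(r-1)w$ of them. Their union $J$ has at most $(r-1)w^2$ nodes.

By maximality and Möbius inversion, the table is constant when $J$ is fixed as in $x$. By (5.4), asking for the states on $J$ reduces the order of every non-constant row, so $w$ rounds suffice.

## 7. CANCELLATION BETWEEN TABLES

In a network, an interaction in one table may be cancelled by another table. Call two nodes *co-parents* if they have a common child, whether or not they are themselves linked.

**Theorem 4.** *Let $D$ be an acyclic directed graph, and let the finite state spaces be freely chosen. An undirected graph $G$ is the minimal graph of some positive irredundant network on $D$ if and only if any two nodes that are not co-parents are adjacent in $G$ exactly when they are linked in $D$.*

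For necessity, let $u$ and $v$ not be co-parents. If they are unlinked, no table involves both. If $u\to v$, only the table of $v$ does. Were its mixed differences all zero, changing $x_u$ would multiply the conditional distribution of $v$ by a constant. That constant would be 1, and $u$ would not be effective.

For sufficiency, add the nodes with parents before children, keeping the joint distribution a product of positive potentials on single nodes and pairs. Nodes without parents are binary and uniform.

Let the next node $v$ have a non-empty parent set $\Pi$. Choose a product $\chi(x_\Pi)$ of positive pair potentials such that, after multiplication by $\chi$, a pair within $\Pi$ interacts exactly when it is an edge of $G$. Let $\phi(a,b)$ equal 1 if $a=b$ and $\eta$ otherwise, and consider the linear equations

$$\sum_{y\in\Omega_\Pi}c(y)\prod_{u\in\Pi}\phi(y_u,x_u)=1/\chi(x_\Pi),\qquad x_\Pi\in\Omega_\Pi.$$

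At $\eta=0$ their matrix is the identity, so for small $\eta>0$ they have a positive solution $c$. Give $v$ the state space $\Omega_\Pi$ and the table

$$k(y\mid x_\Pi)=c(y)\,\chi(x_\Pi)\prod_{u\in\Pi}\phi(y_u,x_u).$$

This creates a pairwise interaction between $v$ and each parent, so all parents are effective. It sets the pairs within $\Pi$ as $G$ prescribes and affects no other pair. When all nodes have been added, the minimal graph is $G$.

## 8. COMPUTATIONAL ASPECTS

Theorem 3 settles the best case for Henrion's example. A binary finding with 150 effective binary causes and a positive table needs $\Theta\ge151$, and hence a clique containing at least eight of the causes. A decision tree of depth eight attains this.

The construction of Section 7 uses very large state spaces, so it does not by itself show a saving. The next result does.

**Theorem 5.** *There is a constant $c>0$ such that, for infinitely many $N$, some positive irredundant network on $N$ nodes has the following properties. Each node has at most 64 states and seven parents, the minimal graph is a tree, and the moral graph has width at least $cN$.*

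A *page* on $\{1,\dots,n\}$ is a set of edges containing no pair $\{a,b\}$, $\{a',b'\}$ with $a<a'<b<b'$. Dujmović *et al.* (2016) construct, for a fixed $\kappa>0$, arbitrarily large bipartite graphs $H$ whose edges fall into three pages. The two sides $A$ and $B$ have equal size, and every $S\subseteq A$ with $|S|\le|A|/2$ has at least $(1+\kappa)|S|$ neighbours.

These graphs have width proportional to $n$. Indeed, any triangulation has a clique $Z$ whose removal leaves three mutually non-adjacent groups of nodes, each containing at most half of $A$. Counting their neighbours gives $|B|\ge(1+\kappa)(|A|-|Z|)-3|Z|$, so that $|Z|\ge\kappa|A|/(4+\kappa)$.

For each page $h=1,2,3$, take an independent stationary binary Markov chain

$$L_1^h,\ X_1^h,\ R_1^h,\ L_2^h,\ X_2^h,\ R_2^h,\ \dots,\ R_n^h$$

which changes state with probability $\frac14$ at each step. Merge the six variables $L_i^h,R_i^h$ into one node $S_i$. The resulting $N=4n$ nodes have a positive joint distribution, whose minimal graph is the tree with edges $S_i\sim S_{i+1}$ and $S_i\sim X_i^h$.

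Now order the nodes. For each $h$ in turn, list the $X_i^h$ by increasing number of edges $\{a,b\}$ of page $h$ with $a<i<b$. Then list $S_1,\dots,S_n$. Take as the parents of a node those predecessors on which its conditional distribution depends, so that the network is irredundant.

In these chains a variable depends on exactly the nearest given variable on each side. Hence $X_i^h$ has at most two parents, and the parents of $S_i$ are $S_{i-1}$ and the $X_i^h$ and $X_{i+1}^h$, where these exist.

Let $\{a,b\}$ be an edge of page $h$ and let $a<i<b$. Every edge of that page passing strictly over $a$ or $b$ also passes over $i$, as does $\{a,b\}$ itself. Both $X_a^h$ and $X_b^h$ therefore precede all the $X_i^h$ between them, and so are linked. Contracting each connected set $\{S_i,X_i^1,X_i^2,X_i^3\}$ in the moral graph gives a graph containing $H$. This proves Theorem 5.

Such a saving requires nodes with many ancestors. *In a positive irredundant network where each node has at most $a$ ancestors, itself included, the width of the moral graph is at most $a$ times that of the minimal graph $G$.*

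To prove this, we show that the ends of any link $u\to v$ are connected in $G$ within the descendants of $u$, including $u$. By Theorem 4, they are either adjacent in $G$ or have a common child $z$. In the latter case, reverse induction on the position of $v$ applies to the links $u\to z$ and $v\to z$.

The descendants of each node are thus connected in $G$. Take a junction tree for a best triangulation of $G$, and add to each clique the ancestors of its members. The sets containing a given node still form a subtree, and every family lies in one of them. They therefore define a triangulation of the moral graph with the stated width.

## 9. EXTENSIONS

### 9.1. *Filling-in and Mixtures*

Our results apply to filling-in as well as to marrying. Let $p(x,y)$ be positive, where $y$ has $r$ states, and suppose that each $p(\cdot,y)$ has order at most $d$. If the marginal $p(x)$ also has order at most $d$, then so does each row of $p(y\mid x)$. Summing out a node therefore preserves low order only if that node's conditional distribution is a decision tree of depth at most $t(r,d)$.

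Similarly, suppose that two mixtures coincide, each having at most $r$ positive components of order at most $d$. By Section 5.4, every configuration lies in a slice fixing at most $(2r-1)s(2r,d)$ nodes on which the two mixtures have the same weighted components, once proportional components are merged. This form of identifiability holds for all parameter values and all interaction graphs.

### 9.2. *Open Questions*

The compactness argument gives no usable value for $s(r,d)$. Example (3.1) shows that the depth in Theorem 2 can be as large as $(r-1)d$, and we do not know whether it is always polynomial in $r$ and $d$. Nor do we know whether (6.1) holds for tables with zeros. Finally, it would be useful to know whether a table that nearly factorises must be close to a shallow decision tree.

## REFERENCES

Aharoni, R. and Linial, N. (1986) Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *J. Combin. Theory* A, **43**, 196–204.

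Allman, E. S., Matias, C. and Rhodes, J. A. (2009) Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, **37**, 3099–3132.

Andreas, J., Rabinovich, M., Jordan, M. I. and Klein, D. (2015) On the accuracy of self-normalized log-linear models. In *Advances in Neural Information Processing Systems 28*.

Bergelson, V. and Leibman, A. (1999) Set-polynomials and polynomial extension of the Hales–Jewett theorem. *Ann. Math.*, **150**, 33–75.

Birch, M. W. (1963) Maximum likelihood in three-way contingency tables. *J. R. Statist. Soc.* B, **25**, 220–233.

Borel, E. (1897) Sur les zéros des fonctions entières. *Acta Math.*, **20**, 357–396.

Boutilier, C., Friedman, N., Goldszmidt, M. and Koller, D. (1996) Context-specific independence in Bayesian networks. In *Proc. 12th Conference on Uncertainty in Artificial Intelligence*, pp. 115–123.

Buhrman, H. and de Wolf, R. (2002) Complexity measures and decision tree complexity: a survey. *Theor. Comput. Sci.*, **288**, 21–43.

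Chiarelli, J., Hatami, P. and Saks, M. (2020) An asymptotically tight bound on the number of relevant variables in a bounded degree Boolean function. *Combinatorica*, **40**, 237–244.

Dujmović, V., Sidiropoulos, A. and Wood, D. R. (2016) Layouts of expander graphs. *Chicago J. Theor. Comput. Sci.*, article 1.

Kruskal, J. B. (1977) Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.*, **18**, 95–138.

Kullmann, O. (2011) Constraint satisfaction problems in clausal form I: autarkies and deficiency. *Fund. Inform.*, **109**, 27–81.

Lauritzen, S. L. (1996) *Graphical Models*. Oxford: Clarendon Press.

Lauritzen, S. L. and Spiegelhalter, D. J. (1988) Local computations with probabilities on graphical structures and their application to expert systems (with discussion). *J. R. Statist. Soc.* B, **50**, 157–224.

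Lovitz, B. and Petrov, F. (2023) A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma*, **11**, e27.

Meek, C. (1995) Strong completeness and faithfulness in Bayesian networks. In *Proc. 11th Conference on Uncertainty in Artificial Intelligence*, pp. 411–418.

Nisan, N. and Szegedy, M. (1994) On the degree of Boolean functions as real polynomials. *Comput. Complexity*, **4**, 301–313.

Savicky, P. and Vomlel, J. (2007) Exploiting tensor rank-one decomposition in probabilistic inference. *Kybernetika*, **43**, 747–764.

Troyano Olivas, Á., Fung, C.-H. F., Brunner, H. H., Peev, M. and Martin, V. (2026) Tensor network moral graph recovery of discrete probability distributions. *Preprint* arXiv:2609.09258.
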